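# Programming collective opinion with a static filter: many-opinion Markovian agents on random regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markovian agents model of Bolzern, Colaneri and De Nicolao, individuals imitate their neighbors at linear rates, and a platform assigns one influence intensity to each opinion. For identical agents on a large complete graph, the opinion shares approach a unique equilibrium, whatever the intensities. It is shown here that on sparse regular networks the same model can approximate arbitrary dynamics. Fix a degree $d\ge3$ and any Lipschitz vector field that preserves the simplex of party shares. If parties may comprise sufficiently many opinions, there are identical agents and constant intensities, arbitrarily close to unbiased, for which the party shares follow that field to any prescribed accuracy over time windows of prescribed length. The agents belong to a specific family, and the intensities are finely tuned. The result holds on large $d$-regular graphs with a spectral gap and few short cycles, including random regular graphs. It applies after a transient from every initial configuration, and for a time exponential in the number of agents. Consequences include lock-in of a majority, sustained rotation of the majority, and multiple stationary distributions on every regular tree of degree at least three. The proof shows that, at fourth order in the bias, a static filter generates an evolutionary game whose payoff kernel has infinite rank.

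## 1. Introduction

A social platform decides how often each kind of content reaches its users. The mildest policy of this sort gives each opinion a fixed weight. It takes no measurements, treats all users alike and never changes. One expects such a filter to shift the balance of opinions. This paper asks whether it can also create dynamics of its own, such as tipping points or cycles, among individuals who only imitate each other.

Bolzern, Colaneri and De Nicolao [1] introduced a model suited to this question. Each individual is a Markov chain. Its rate of moving to opinion $j$ is increased by $\lambda_j$ times the fraction of its neighbors holding $j$, and the platform chooses the intensities $\lambda_j$. Later work examined apparently neutral interventions on heterogeneous agents [2,3] and manipulation in networks with communities [4]. In the language of interacting particle systems, this is a voter model with mutation and constant selection.

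For identical agents with an irreducible stand-alone chain, three basic cases are well understood.

- When all intensities are equal, the law of each agent converges to the stand-alone equilibrium on every network [1].
- When there are two opinions, duality for additive systems [5] shows that the initial configuration is forgotten at an exponential rate on every network.
- On the complete graph, the large-population limit [6] of the opinion shares is $\dot y=(Q'+\Lambda)y-(\lambda'y)y$. Here $Q$ is the stand-alone rate matrix and $\Lambda=\operatorname{diag}(\lambda)$. Solutions are normalizations of $e^{t(Q'+\Lambda)}y(0)$, so they converge to the Frobenius eigenvector [7].

Ergodic theorems for related mutation–selection diffusions are developed in [8]. Moreover, simulations with two opinions led the authors of [1] to ask whether the mean outcome under biased influence might be independent of the topology. Metastability is usually obtained from nonlinear interaction rules, as in [9].

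We show that this simple picture fails once there are many opinions and the network is sparse. On random regular graphs of any fixed degree $d\ge3$, suitable identical agents and a nearly unbiased static filter make the party shares follow any prescribed Lipschitz dynamics on the simplex, to any prescribed accuracy (Theorem 1). Apart from the number of opinions and two scalar rates, the target dynamics is encoded entirely in the filter.

The central step is the emergence of a replicator equation (Theorem 2) whose payoff kernel has infinite rank (Theorem 3). The closest results concern perturbations of the voter model [10,11,12]. There, a game is written into the transition rates and appears at first order. Here the rates contain no game. It is produced by correlations between neighbors, and it appears at fourth order.

Several ingredients come from earlier work. The idea that fluctuations can decide between types of equal mean growth is found in [13,14]. We use coalescing random walks [15] and perturbed test functions [16]. Universality of deterministic competition equations goes back to Smale [17]. Versions for Lotka–Volterra and replicator equations are given in [18,19], and Proposition 1 below is a variant of these.

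Section 2 fixes notation, and Section 3 states the main result. Section 4 derives the emergent game, and Section 5 uses it to design the filter. Section 6 describes some resulting collective behaviors, and Section 7 discusses the scope of the result. Three proofs are deferred to the Appendix.

## 2. Notation

A prime denotes transposition, $\mathbf 1$ is the vector of ones, $|\cdot|$ is the $\ell^1$ norm, and $\mathcal I$ denotes an indicator. The set of probability vectors in $\mathbb R^n$ is $\mathcal P_n$. A *rate matrix* has nonnegative off-diagonal entries and zero row sums. The letter $C$ denotes constants that may change from line to line.

A vector field $F$ on $\mathcal P_K$ is *admissible* if it is Lipschitz, $\mathbf 1'F=0$, and $F_i(p)\ge0$ whenever $p_i=0$. The equation $\dot p=F(p)$ then defines a forward flow $\varphi_u$ on $\mathcal P_K$. A curve $p(\cdot)$ *follows* $F$ on an interval $I$, with accuracy $(\delta,T)$ and time unit $\tau$, if

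$$|p(t+\tau u)-\varphi_u(p(t))|\le\delta\qquad\text{for all }t\in I,\ u\in[0,T].\tag{1}$$

A function $\Gamma(q,\tilde q)$ has *finite rank* if it is a finite sum of products $u(q)v(\tilde q)$. Equivalently, the functions $\Gamma(q,\cdot)$ span a finite-dimensional space.

Throughout, an integer $d\ge3$ and a number $0<g<1-2\sqrt{d-1}/d$ are fixed, and

$$\beta=\frac1{d-1},\qquad \kappa=1-\beta .$$

## 3. The model and the main result

### 3.1 Agents and filter

We use the linear emulative model of [1] with identical agents. Each of the $N$ nodes of an undirected graph holds one of $M$ opinions. An agent with opinion $i$ moves to $j\ne i$ at rate

$$Q_{ij}+\lambda_j\times(\text{fraction of its neighbors with opinion }j).\tag{2}$$

The rate matrix $Q$ describes an isolated agent. The constant vector $\lambda$ is the *filter*, which is unbiased if its entries are equal. The configuration $\sigma(t)$ of all opinions is a Markov chain, called the Master Markov model in [1].

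The opinions are partitioned into $K$ *parties*. The vector $p(t)\in\mathcal P_K$ lists the fractions of agents in each party.

### 3.2 Networks

**Definition 1.** A *sparse expander sequence* is a sequence of simple $d$-regular graphs, with $N\to\infty$, such that:

1. the second largest eigenvalue of $W$, the adjacency matrix divided by $d$, is at most $1-g$;
2. for every fixed radius, the fraction of nodes whose ball of that radius is a tree tends to one.

Uniformly random $d$-regular graphs have these properties with probability tending to one [20,21].

### 3.3 Universality

**Theorem 1.** *Let $K\ge2$, let $F$ be an admissible field on $\mathcal P_K$, and let $\delta,T>0$. There exist a number $M$ of opinions, a partition of them into $K$ parties, an irreducible rate matrix $Q$, a positive filter with $\max_j|\lambda_j-1|\le\delta$, and constants $\tau,t_0,c>0$ with the following properties. They hold along every sparse expander sequence, for all sufficiently large $N$.*

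*(a) From every initial configuration, with probability at least $1-e^{-cN}$, the party shares follow $F$ on $[t_0,e^{cN}]$ with accuracy $(\delta,T)$ and time unit $\tau$.*

*(b) For every $p^0\in\mathcal P_K$ there is an initial configuration with $|p(0)-p^0|\le\delta$ from which the same holds on $[0,e^{cN}]$.*

*The matrix $Q$ is determined by $d$, $M$ and two scalar rates.*

Neither $Q$ nor $\lambda$ depends on $N$ or on the particular graph. The proof is completed in Section 5.

## 4. The game generated by a static filter

Consider $n$ *factions*. Faction $j$ has two opinions, $(j,+)$ and $(j,-)$, which may be read as two wordings of one position. Fix rates $q_j>0$, a vector $f\in\mathbb R^n$, an $n\times n$ rate matrix $R$, and a small $\varepsilon>0$.

An isolated agent of faction $j$ reverses its sign at rate $q_j/2$. It moves to faction $k$, keeping its sign, at rate $\varepsilon^4R_{jk}$. The filter is

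$$\lambda_{(j,\pm)}=1\pm\varepsilon-\varepsilon^2\,\frac{a(q_j)}\kappa+\varepsilon^4\,\frac{f_j}\kappa ,\tag{3}$$

where the function $a$ is defined in (11) below. Let $z(t)\in\mathcal P_n$ be the vector of faction shares.

**Theorem 2.** *There are a number $q_*$ and a function $\Gamma$ on $[q_*,\infty)^2$, depending only on $d$, with the following property. Fix $n$, rates $q_j\ge q_*$, $f$, $R$ and $\delta,T>0$. Put $G_{ij}=\Gamma(q_i,q_j)$, and let $\bar z$ be the solution of*

$$\dot z_i=z_i\big(f_i+(Gz)_i-f'z-z'Gz\big)+(R'z)_i\tag{4}$$

*with $\bar z(0)=z(0)$. For every sufficiently small $\varepsilon$ there is $c>0$ such that, along every sparse expander sequence, for large $N$ and every initial configuration,*

$$\Pr\Big\{\sup_{u\le T}|z(\varepsilon^{-4}u)-\bar z(u)|>\delta\Big\}\le e^{-cN}.$$

**Theorem 3.** *For every $d\ge3$, the function $\Gamma$ has infinite rank.*

### 4.1 Local functions on the tree

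Let $\mathbb T$ be the infinite $d$-regular tree, with root $o$. For a configuration on $\mathbb T$, let $\eta_r^j$ indicate that site $r$ is in faction $j$. Let $s_r^j=\pm\eta_r^j$ according to the sign at $r$.

A *monomial* is a finite product of these variables at distinct sites. The superscript is the *label* of the site, and a site carrying an $s$ is *marked*. At a common site, products reduce by $\eta^j\eta^j=s^js^j=\eta^j$ and $\eta^js^j=s^j$, and they vanish if the labels differ.

Let $\mathcal A_k$ be the Banach space of functions that are absolutely summable combinations of monomials with at most $k$ sites. The norm $\|\Phi\|$ is the infimum of the sum of the absolute coefficients. Only $k\le6$ will occur.

For a function $w$ of one opinion, set

$$\mathcal C_w\Phi=\frac1d\sum_r\sum_{u\sim r}w(\sigma_u)\,(\Phi^{r\leftarrow u}-\Phi),$$

where $\Phi^{r\leftarrow u}$ is $\Phi$ evaluated after $r$ has copied $u$. For a monomial, only its own sites $r$ contribute, and copying moves the factor at $r$ to $u$. Put

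$$\mathcal V=\mathcal C_1,\qquad \mathcal B_j=\mathcal C_{s^j},\qquad \mathcal U_j=\mathcal C_{\eta^j}.$$

Let $\mathcal D$ multiply a monomial $m$ by $q(m)$, the sum of the rates $q_j$ over its marked sites. Then $-\mathcal D$ generates the sign reversals, and the generator of the model on $\mathbb T$ is

$$\mathcal L=\mathcal V-\mathcal D+\varepsilon\mathcal B+\varepsilon^2\mathcal U+\varepsilon^4\mathcal R .\tag{5}$$

Here $\mathcal B=\sum_j\mathcal B_j$ and $\mathcal U=-\kappa^{-1}\sum_ja(q_j)\mathcal U_j$. The operator $\mathcal R$ is $\kappa^{-1}\sum_jf_j\mathcal U_j$ plus the generator of faction changes at rates $R$. All these operators are bounded. The operators $\mathcal V$ and $\mathcal D$ add no site, and the others add at most one.

Let the sites of a monomial $m$ perform rate-one coalescing random walks, carrying their factors, and call the result $m_t$. The Feynman–Kac formula gives

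$$e^{t(\mathcal V-\mathcal D)}m=E\Big[e^{-\int_0^tq(m_u)\,du}\,m_t\Big].\tag{6}$$

Let $\mathcal E$ average over independent uniform signs, so that it deletes the monomials with a mark. A function is *unmarked* if $\mathcal E\Phi=\Phi$. An unmarked monomial stays unmarked under the walks. Hence (6) gives $\|(I-\mathcal E)e^{t(\mathcal V-\mathcal D)}\|\le e^{-t\min_jq_j}$, and we may define

$$S=\int_0^\infty(I-\mathcal E)e^{t(\mathcal V-\mathcal D)}dt,\qquad J=\mathcal E+\mathcal E\mathcal VS .\tag{7}$$

The range of $J$ is unmarked, and $S\mathcal E=0$. The marked part of $(\mathcal V-\mathcal D)S$ is $-(I-\mathcal E)$, and its unmarked part is $\mathcal E\mathcal VS$. Thus

$$(\mathcal V-\mathcal D)S=J-I.\tag{8}$$

Let $\mathcal D^+$ divide each marked monomial by $q(m)$ and delete the unmarked ones. By (8), $S=\mathcal D^++\mathcal D^+\mathcal VS$. We will take $q_*\ge24\ge2\|\mathcal V\|$, so

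$$S=\sum_{l\ge0}(\mathcal D^+\mathcal V)^l\,\mathcal D^+ .\tag{9}$$

Finally, for unmarked $\Phi$ and $z\in\mathcal P_n$, let $(\Pi\Phi)(z)$ be the limit as $t\to\infty$ of the mean of $e^{t\mathcal V}\Phi$ under independent factions with law $z$. For a monomial, this amounts to running the walks forever and giving each resulting cluster an independent faction with law $z$. We have $\Pi\mathcal V=0$ and $|\Pi\Phi|\le\|\Phi\|$.

### 4.2 Cancellation of the second order

Two walks on $\mathbb T$ started at distance $\ell$ meet with probability $\beta^\ell$. Therefore

$$\Pi\,\mathcal U_j\eta^i_r=\kappa\,z_j(\mathcal I_{i=j}-z_i).\tag{10}$$

The parity of the number of marks with label $j$ is reversed by $\mathcal B_j$. It is preserved by $\mathcal V$, $S$, every $\mathcal U_k$, and every $\mathcal B_k$ with $k\neq j$. On unmarked functions, then, $J\mathcal BS\mathcal B=\sum_jJ\mathcal B_jS\mathcal B_j$.

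In $J\mathcal B_jS\mathcal B_j\eta_r^i$ the two marks must have merged, so at most two sites remain. If $i\ne j$, exactly one has label $i$ and one has label $j$, and the coefficients depend only on $q_j$. This defines a function $a$ such that

$$\Pi J\mathcal B_jS\mathcal B_j\eta_r^i=a(q_j)\,z_j(\mathcal I_{i=j}-z_i)\tag{11}$$

for $i\ne j$. The case $i=j$ follows because $\mathcal B_j$ annihilates $\sum_i\eta^i_r=1$.

On unmarked functions define

$$\mathcal K_j=J\mathcal B_jS\mathcal B_j-\kappa^{-1}a(q_j)\mathcal U_j,\qquad \mathcal K=\sum_j\mathcal K_j=J(\mathcal BS\mathcal B+\mathcal U).$$

By (10) and (11), $\Pi\mathcal K_j\eta_r^i=0$. By (9), there is an expansion $\mathcal K_j=\sum_{l\ge1}q_j^{-l}\mathcal K_{j,l}$ whose coefficients do not depend on the rates. Each coefficient satisfies $\Pi\mathcal K_{j,l}\eta^i_r=0$ and $\mathcal K_{j,l}\eta^i_r\in\mathcal A_2$. The next estimate is proved in the Appendix.

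**Lemma 1.** *There is $C_0$, depending only on $d$, such that $\|\mathcal K_{j,l}\eta_r^i\|\le C_0^l$ and, for every unmarked $\Phi\in\mathcal A_2$,*

$$\int_0^\infty\sup_z\big|\Pi\mathcal K_{j,l}e^{t\mathcal V}\Phi\big|\,dt\le C_0^l\,\|\Phi\| .$$

We fix $q_*=\max\{24,2C_0\}$.

### 4.3 From the tree to the network

Let $\pi$ be a random covering map from $\mathbb T$ to the finite graph. It sends $o$ to a uniform node and is extended outwards by uniformly random bijections between the remaining neighbors. The image of each site is uniform. For a configuration $\sigma$ on the graph, put

$$[\Phi](\sigma)=E_\pi\,\Phi(\sigma\circ\pi).$$

In particular, $[\eta_r^i]=z_i$. Let $\mathcal L_N$ be the generator of the Master Markov model.

**Lemma 2.** *Let $\Phi\in\mathcal A_k$. The following hold along a sparse expander sequence.*

*(i) $|[\Phi]|\le\|\Phi\|$, and changing one opinion changes $[\Phi]$ by at most $2k\|\Phi\|/N$.*

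*(ii) $\sup_\sigma|\mathcal L_N[\Phi]-[\mathcal L\Phi]|\to0$ as $N\to\infty$.*

*(iii) If $\Phi$ is unmarked, then $|[e^{t\mathcal V}\Phi]-(\Pi\Phi)(z)|\le Ce^{-c_0t}\|\Phi\|$ for every configuration. The constants $C,c_0>0$ depend only on $d,g,k$.*

**Proof.** Part (i) follows from the uniformity of the images.

For (ii), the two generators agree on a monomial whenever $\pi$ is injective on its sites. This event has probability tending to one. Both generators are uniformly bounded on monomials with at most $k$ sites, so dominated convergence applies.

For (iii), it suffices to treat an unmarked monomial $m$. The walk on $\mathbb T$ has spectral radius $2\sqrt{d-1}/d<1$. Two independent walks therefore meet after time $t/2$ with probability exponentially small in $t$, uniformly in their starting points. Up to such an error, we may let the walks move independently after time $t/2$, and count the clusters at that time when computing $\Pi m$.

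Suppose that $m_{t/2}=\prod_l\eta_{r_l}^{j_l}$. Walks on $\mathbb T$ project to walks on the graph. The independent evolution, evaluated at $\sigma\circ\pi$, is therefore

$$\prod_l\big(e^{(t/2)(W-I)}\eta^{j_l}\big)(\pi(r_l)).$$

Each factor lies in $[0,1]$. By the spectral gap and the uniformity of $\pi(r_l)$, its mean distance from $z_{j_l}$ is at most $e^{-gt/2}$. $\square$

### 4.4 Proof of Theorem 2

*Step 1: a corrected share.* Fix $i$, and put $\Phi_0=\eta_o^i$ and $\Theta=\varepsilon^{-1/4}$. Let

$$S_\Theta=S+\int_0^\Theta e^{t\mathcal V}J\,dt .$$

By (8), $(\mathcal V-\mathcal D)S_\Theta=e^{\Theta\mathcal V}J-I$. For $l=1,\dots,4$ define $\Phi_l=S_\Theta\Psi_l$, where

$$\begin{aligned}\Psi_1&=\mathcal B\Phi_0,&\Psi_2&=\mathcal B\Phi_1+\mathcal U\Phi_0,\\ \Psi_3&=\mathcal B\Phi_2+\mathcal U\Phi_1,&\Psi_4&=\mathcal B\Phi_3+\mathcal U\Phi_2+\mathcal R\Phi_0 .\end{aligned}$$

All monomials of $\Psi_1$ and $\Psi_3$ have an odd number of marks, so $J\Psi_1=J\Psi_3=0$. Also $J\Psi_2=\mathcal K\Phi_0$. In norm, $\Phi_1=O(1)$, the functions $\Phi_2,\Phi_3,\Psi_4$ are $O(\Theta)$, and $\Phi_4=O(\Theta^2)$.

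The function $\Phi=\sum_{l=0}^4\varepsilon^l\Phi_l$ therefore satisfies $[\Phi]=z_i+O(\varepsilon)$. By (5),

$$\mathcal L\Phi=\mathcal V\Phi_0+\varepsilon^2e^{\Theta\mathcal V}\mathcal K\Phi_0+\varepsilon^4e^{\Theta\mathcal V}J\Psi_4+O(\varepsilon^5\Theta^2).$$

Now $[\mathcal V\Phi_0]=0$ and $\Pi\mathcal K\Phi_0=0$. Lemma 2(iii) gives, uniformly in the configuration,

$$[\mathcal L\Phi]=\varepsilon^4\big((\Pi J\Psi_4)(z)+O(\varepsilon^{1/2})\big).\tag{12}$$

Substituting the definitions and using (10), we find

$$\Pi J\Psi_4=z_i(f_i-f'z)+(R'z)_i+V_i^\Theta(z),$$

where

$$V_i^\Theta=\int_0^\Theta\Pi\mathcal Ke^{t\mathcal V}\mathcal K\Phi_0\,dt+\Pi J(\mathcal US\mathcal B+\mathcal BS\mathcal U)S\mathcal B\Phi_0+\Pi J(\mathcal BS)^3\mathcal B\Phi_0 .\tag{13}$$

By Lemma 1, $V_i^\Theta$ converges uniformly to a limit $V_i$ as $\Theta\to\infty$.

*Step 2: the form of the drift.* The weight in $\mathcal B$ is the sign of the copied site. The weight in $\mathcal U$ is $-a(q)/\kappa$, where $q$ is the rate of that site's faction. Expand (13) by (6) and (7), without specifying the factions of the added sites.

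This writes $V_i^\Theta$ as an absolutely convergent integral over histories. A history records the durations and trajectories of the walks, the edges at which the operators act, and the term chosen in each difference $\Phi^{r\leftarrow u}-\Phi$. The signed measure on histories does not depend on $n$, $i$, $z$ or the rates.

At the end of a history, each cluster receives an independent faction with law $z$. If that faction has rate $q$, the cluster contributes

$$e^{-q\theta}\,(-a(q)/\kappa)^l .$$

Here $\theta$ is the total time for which its sites were marked, and $l$ is the number of its $\mathcal U$-weights. The cluster carrying the original factor $\eta^i$ must also have faction $i$.

Marks disappear in pairs. A cluster with a nontrivial contribution therefore contains at least two $\mathcal B$-weights or one $\mathcal U$-weight. In (13) there are at most two such clusters. If there are two and neither carries $\eta^i$, the history contributes $z_i$ times a function of $z$ that does not depend on $i$. Otherwise it contributes $z_i\,u(q_i)\sum_jv(q_j)z_j$ for some functions $u,v$. Integration gives

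$$V_i^\Theta=z_i\Big(\sum_j\Gamma^\Theta(q_i,q_j)z_j-\zeta(z)\Big),$$

where $\Gamma^\Theta$ depends only on $d$ and $\Theta$, and $\zeta$ does not depend on $i$.

Since $\sum_i\eta_o^i=1$, we have $\sum_iV_i^\Theta=0$. Hence $\zeta(z)=\sum_{j,k}\Gamma^\Theta(q_j,q_k)z_jz_k$. Subtracting $\Gamma^\Theta(\tilde q,\tilde q)$ from $\Gamma^\Theta(q,\tilde q)$ leaves the field unchanged, so we may assume that $\Gamma^\Theta$ vanishes on the diagonal.

With two factions, $\Gamma^\Theta(q_1,q_2)$ is then the derivative at $z_1=0$ of $V_1^\Theta(z_1,1-z_1)$, a polynomial of degree at most three. It therefore converges as $\Theta\to\infty$, and its limit defines $\Gamma$. Consequently

$$V_i=z_i\big((Gz)_i-z'Gz\big).\tag{14}$$

*Step 3: concentration.* Fix $\varepsilon$ and consider the martingale

$$X_t=[\Phi](\sigma(t))-[\Phi](\sigma(0))-\int_0^t\mathcal L_N[\Phi](\sigma(u))\,du .$$

There is a constant $b$, independent of the graph, such that its jumps are at most $b/N$ and the total jump rate is at most $bN$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the process $\exp(\theta NX_t-b^3\theta^2Nt)$ is a supermartingale for $|\theta|\le1/b$. Taking $\theta$ small and of either sign shows that $\sup_{t\le T\varepsilon^{-4}}|X_t|\le\varepsilon$, except with probability exponentially small in $N$.

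Suppose this holds for every $i$. By (12), (14) and Lemma 2(ii), the curve $u\mapsto z(\varepsilon^{-4}u)$ satisfies the integral form of (4) on $[0,T]$ up to a uniform error. This error can be made arbitrarily small by taking first $\varepsilon$ small and then $N$ large. Gronwall's inequality completes the proof. $\square$

### 4.5 Proof of Theorem 3

Take three factions $0,1,2$, with $q_0=q_*$ and $z=(\frac13,\frac13,\frac13)$. Regard $V_0$ as a function of $(q_1,q_2)$. If $\Gamma$ had finite rank, then so would $V_0$, by (14). We show that it does not, by expanding (13) for large $q=\min\{q_1,q_2\}$.

Split $\mathcal B$, $\mathcal U$ and $\mathcal K$ according to labels. Terms that omit label 1 or label 2 depend on at most one variable, so they have finite rank. Consider the terms containing both labels.

- By Lemma 1, those in the first summand of (13) equal a polynomial in $1/q_1,1/q_2$, up to $O(q^{-4})$.
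- By parity, those in the second summand are $a(q_1)$ times a function of $q_2$, or the reverse.
- Those in the third summand contain $\mathcal B_1$ twice and $\mathcal B_2$ twice. By (9), replacing $S$ by $\mathcal D^+$ and $J$ by $\mathcal E$ changes them by $O(q^{-4})$.

Only the last group needs further analysis. The operator $\mathcal B_1$ cannot remove a mark with label 2, and vice versa. If the first two operators applied have the same label, the next $\mathcal D^+$ retains only monomials with two marks of that label, and $\mathcal E$ eventually deletes them.

The labels must therefore be applied in an order $x,\bar x,\bar y,y$, where $x,y\in\{1,2\}$ and a bar exchanges 1 and 2. On the monomials that survive $\mathcal E$, the three factors $\mathcal D^+$ equal $1/q_x$, $1/(q_1+q_2)$ and $1/q_y$. Put

$$c_{xy}=27\,\Pi\mathcal E\,\mathcal B_y\mathcal B_{\bar y}\mathcal B_{\bar x}\mathcal B_x\,\eta_o^0,\qquad \chi=c_{11}-c_{12}.$$

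By symmetry, $c_{11}=c_{22}$ and $c_{12}=c_{21}$. Thus

$$\sum_{x,y}\frac{c_{xy}}{q_xq_y(q_1+q_2)}=c_{11}\frac{q_1+q_2}{q_1^2q_2^2}-\frac{2\chi}{q_1q_2(q_1+q_2)} .$$

The first term on the right has finite rank. We have shown that

$$27\,V_0=(\text{a function of finite rank})-\frac{2\chi}{q_1q_2(q_1+q_2)}+O(q^{-4}).\tag{15}$$

The following lemma is proved in the Appendix.

**Lemma 3.** *For every $d\ge3$, $\chi>0$.*

Suppose that $V_0$ has finite rank. Evaluate (15) at $(q_1,q_2)=(jL,kL)$ for $1\le j,k\le m$, multiply by $L^3$, and let $L\to\infty$. By Lemma 3, the matrix $[1/(jk(j+k))]_{j,k\le m}$ is a limit of matrices whose ranks are bounded independently of $m$. But it is a diagonally scaled Cauchy matrix, so it has rank $m$. This is a contradiction for large $m$. $\square$

## 5. Design of the filter

It remains to show that equations of the form (4) can reproduce any admissible field.

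**Definition 2.** An admissible field $\tilde F$ on $\mathcal P_n$ *simulates* $F$ with accuracy $(\delta,T)$ if there are a partition of its coordinates into $K$ classes, with summation map $\Sigma:\mathcal P_n\to\mathcal P_K$, and constants $\tau,t_0$ such that:

(a) for every solution $z(\cdot)$ of $\dot z=\tilde F(z)$, the curve $\Sigma z$ follows $F$ on $[t_0,\infty)$ with accuracy $(\delta,T)$ and time unit $\tau$;

(b) every point of $\mathcal P_K$ is within $\delta$ of $\Sigma z(0)$ for some solution for which this holds on $[0,\infty)$.

**Lemma 4.** *In this situation, let $\tilde T=t_0+\tau T$ and let $\tilde\delta$ be sufficiently small. Suppose that a curve $z(\cdot)$ follows $\tilde F$ on $[t_1,t_2]$ with accuracy $(\tilde\delta,\tilde T)$ and time unit $\tilde\tau$. Then $\Sigma z$ follows $F$ on $[t_1+\tilde\tau t_0,t_2]$ with accuracy $(2\delta,T)$ and time unit $\tilde\tau\tau$. If $t_1=0$ and $z(0)$ is within $\tilde\delta$ of the initial point of a solution as in (b), the conclusion holds on $[0,t_2]$.*

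**Proof.** For $t\ge t_1+\tilde\tau t_0$, compare $z$ with the exact solution started from $z(t-\tilde\tau t_0)$, and apply (a) to that solution at time $t_0$. For $t\le\tilde\tau t_0$ in the last assertion, compare $z$ with the solution in (b). Both flows are Lipschitz on bounded time intervals, so each comparison adds $O(\tilde\delta)$ to the error in (1). $\square$

The first simulation result is proved in the Appendix. As in [19], the target field is pushed inwards and divided by the shares. The form needed here reads the output by summing coordinates and covers all initial conditions.

**Proposition 1.** *For every admissible $F$ and all $\delta,T>0$, there are an integer $k$, a $k\times k$ matrix $A$ and a number $\mu>0$ such that*

$$\dot x_j=x_j\big((Ax)_j-x'Ax\big)+\mu(1-kx_j)\tag{16}$$

*simulates $F$ with accuracy $(\delta,T)$.*

The matrix $G$ in (4) cannot be chosen freely. The next construction overcomes this by pairing small core factions with large follower factions. The filter sets the mixture of followers, and this mixture sets the payoffs of the cores.

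**Proposition 2.** *For all $k$, $A$, $\mu>0$ and $\delta,T>0$, some equation (4) simulates (16) with accuracy $(\delta,T)$. It has $n=k(k+2)$ factions, whose rates $q_j$ depend only on $d$ and $k$. Its matrix $R$ is irreducible and is determined by $k$ and two scalars.*

**Proof.** By Theorem 3, there are $q_1,\dots,q_k$ such that the functions $\Gamma(q_j,\cdot)$ and the constant $1$ are linearly independent. Hence there are $\tilde q_0,\dots,\tilde q_k$ such that the matrix $H=[\Gamma(q_j,\tilde q_l)]$, with a row of ones appended, is invertible.

Let $b^0$ be the uniform vector in $\mathcal P_{k+1}$. For a sufficiently small $\gamma>0$ there are strictly positive $b^1,\dots,b^k\in\mathcal P_{k+1}$ with

$$(Hb^j)_i=(Hb^0)_i+\gamma A_{ij}.\tag{17}$$

Class $j$ consists of a core faction $j$, with rate $q_j$, and follower factions $jl$, with rates $\tilde q_l$ for $l=0,\dots,k$. Let $L$ be large. The matrix $R$ has rate $\gamma\mu/L$ between any two factions, and an additional rate $L^2$ from each core to each of its own followers. Set

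$$f_j=(k+1)L^2-(Hb^0)_j,\qquad f_{jl}=-L/b_l^j .$$

The total core share $U=\sum_{j=1}^kz_j$ is positive for $t>0$. Introduce

$$x_j=\frac{z_j}U,\quad w_{jl}=\frac{z_{jl}}{LU},\quad u_j=(Gz)_j-(Hb^0)_j,\quad \omega=\gamma\mu\Big(|w|+\frac1L\Big).$$

Since $1/U=1+L|w|$, equation (4) becomes

$$\begin{aligned}\dot x_j&=x_j(u_j-x'u)+\omega(1-kx_j),\\ \dot w_{jl}&=L\big(x_j-w_{jl}/b_l^j\big)+w_{jl}\big((Gz)_{jl}-x'u-k\omega\big)+\omega/L .\end{aligned}\tag{18}$$

The constants below do not depend on $L$ or on the initial point.

Sum the second equation and use $b_l^j\le1$. For large $L$, this gives $\frac{d}{dt}|w|\le-k\gamma\mu|w|^2$ whenever $|w|\ge2(k+1)$. Hence

$$|w(t)|\le\max\{2(k+1),\,1/(k\gamma\mu t)\}.$$

For $t\ge1$ it follows that $\dot x=O(1)$. The error $e_{jl}=w_{jl}-b_l^jx_j$ then satisfies $\dot e_{jl}=-(L/b_l^j)e_{jl}+O(1)$. Thus $e_{jl}=O(1/L)$ for $t\ge2$, and so

$$|w|=1+O(1/L),\qquad z_j=O(1/L),\qquad z_{jl}=b_l^jx_j+O(1/L).$$

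By (17), $u=\gamma Ax+O(1/L)$. The first equation of (18) is now $\gamma$ times (16), up to $O(1/L)$. The class shares equal $x+O(1/L)$. For large $L$, Gronwall's inequality gives (a) with $\tau=1/\gamma$.

For (b), start from any $x(0)$ and set $w_{jl}(0)=b_l^jx_j(0)$. The estimates then hold from time zero. $\square$

**Proof of Theorem 1.** Apply Proposition 1 with accuracy $(\delta/4,T)$. Proposition 2 and Lemma 4 then give an equation (4) that simulates $F$ with accuracy $(\delta/2,T)$. Its classes define the parties. Let $\tilde\delta\le\delta/2$ and $\tilde T$ be supplied by Lemma 4 for this simulation.

Apply Theorem 2 with horizon $\tilde T+1$ and a sufficiently small tolerance. Choose $\varepsilon$ so small that the filter (3) is also positive and within $\delta$ of one.

By the Markov property, the estimate applies afresh at each multiple of $\varepsilon^{-4}$. Take a union bound over these times up to $e^{cN/2}$. With probability at least $1-e^{-cN/3}$, the faction shares follow (4) on $[0,e^{cN/2}]$ with accuracy $(\tilde\delta,\tilde T)$ and time unit $\varepsilon^{-4}$. Lemma 4 gives (a), after renaming $c$.

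For large $N$, every point of $\mathcal P_n$ is within $\tilde\delta$ of the faction shares of some configuration. The last assertion of Lemma 4 therefore gives (b).

Finally, $M=2k(k+2)$. The matrix $Q$ is irreducible, and it is determined by $d$, $k$ and the two rates $\varepsilon^4L^2$ and $\varepsilon^4\gamma\mu/L$. $\square$

## 6. Emergent collective behaviors

**Corollary 1.** *Let $0<\rho<1/2$. Each of the following occurs for some number of opinions, some irreducible $Q$, some filter with $\max_j|\lambda_j-1|\le\rho$ and some $c>0$. The statements about finite networks hold along every sparse expander sequence, for large $N$.*

*(i) Lock-in. Given $K\ge2$, each of $K$ parties has an initial configuration from which its share stays above $1-\rho$ until time $e^{cN}$, with probability at least $1-e^{-cN}$. The Master Markov model has mixing time at least $e^{cN}$. The same model on $\mathbb T$ has at least $K$ stationary distributions, each dominated by a different party.*

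*(ii) Rotation. There are three parties, a constant $\ell$ and an initial configuration such that, with probability at least $1-e^{-cN}$, each party exceeds the share $1-\rho$ in every time interval of length $\ell$ contained in $[0,e^{cN}]$.*

**Proof.** Let $X$ be a compact, asymptotically stable invariant set of $F$, and let $O$ be a neighborhood of $X$. Choose $r>0$ so that the closed $2r$-neighborhood $B$ of $X$ lies in its basin, and the forward orbit of $B$ keeps a positive distance from the complement of $O$. For large $T$, the set $\varphi_T(B)$ lies within $r$ of $X$. If $\delta$ is small, induction on (1) shows that a curve which starts in $B$ and follows $F$ remains in $O$. Theorem 1(b) provides such curves.

For (i), take $F_i(p)=p_i(p_i-p'p)$, for which all vertices are asymptotically stable. Two of the resulting laws at time $e^{cN}$ are at total variation distance at least $1-2e^{-cN}$. This gives the mixing bound.

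For each party, average the law of $\sigma(t)\circ\pi$ over $t\in[0,N]$, and take a subsequential weak limit $\nu$. By Lemma 2(ii) and Dynkin's formula, every monomial $m$ satisfies

$$\int\mathcal Lm\,d\nu=\lim\frac1N E\big([m](\sigma(N))-[m](\sigma(0))\big)=0 .$$

Monomials span the local functions, which form a core for $\mathcal L$. Hence $\nu$ is stationary [15, Chapter I]. Under $\nu$, the root belongs to the chosen party with probability at least $1-\rho>1/2$.

For (ii), take a smooth simple closed curve in the interior of $\mathcal P_3$ that passes within $\rho/2$ of each vertex. Choose a smooth field, supported near the curve, for which it is an asymptotically stable periodic orbit. Apply the first paragraph with $O$ small and $T$ longer than the period, and put $\ell=\tau T$. $\square$

**Example 1.** Theorem 2 also shows that, with four opinions, the topology can reverse the steady-state outcome. Fix $0<\rho<1/2$, and take two factions with $R_{12}=R_{21}=1$ and $f_2=0$.

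For $i\ne j$, we have $\mathcal B_j\eta_o^i=-d^{-1}\sum_{u\sim o}\eta^i_os_u^j$. Applying $\Pi\mathcal E\mathcal B_j$ and using (9) and (11) gives

$$a(q)=\frac{(d-1)(1-\beta^2)-(1-\beta)}{d\,q}+O(q^{-2})=\frac{\kappa(d-1)}{d\,q}+O(q^{-2}).$$

Thus $\psi_0(q)=1/q-a(q)/\kappa$ equals $1/(dq)+O(q^{-2})$. Choose rates with $\psi_0(q_2)>\psi_0(q_1)$.

Next choose $f_1$ so large that (4) gives $\dot z_1\ge1/2$ whenever $z_1\le1-\rho/2$. Apply Theorem 2 with $T=2$ and $\delta=\rho/4$, starting from the steady state. For small $\varepsilon$ and large $N$, the steady-state mean share of faction 1 on sparse expanders exceeds $1-\rho$.

For the same model, $Q'+\Lambda$ is symmetric. Its two diagonal blocks have largest eigenvalues $1+\varepsilon^2\psi_0(q_j)+O(\varepsilon^4)$, and their coupling is $O(\varepsilon^4)$. Its normalized Frobenius eigenvector therefore has mass $O(\varepsilon^2)$ on faction 1. This vector attracts all solutions of the complete-graph limit equation, so the steady state on the complete graph concentrates at it as $N\to\infty$. There, for small $\varepsilon$ and large $N$, the mean share of faction 1 is below $\rho$.

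## 7. Discussion and concluding remarks

With many opinions, the complete graph is not a reliable guide to the effect of biased influence. It predicts a single equilibrium for every static filter. On random regular networks, even of degree three, the same class of agents and filters approximates every admissible dynamics of party shares. A platform needs no feedback or personalization to achieve this, because correlations between neighbors supply the feedback. In particular, a bound on the spread of the intensities does not by itself exclude lock-in or sustained cycles.

The result has definite limits. The agents belong to the family constructed in Section 5, and nothing is claimed for an arbitrary given $Q$. The number of opinions, the transient, the time unit and the required population depend on the target and may be very large. The construction tunes the filter at order $\varepsilon^4$. Property (1) compares the shares with the target flow over successive finite windows, and it does not assert closeness to a single trajectory for all time. Finally, Example 1 rules out topology-free invariance for four opinions, whereas the simulations that suggested it in [1] had two.

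Two questions remain open here. One is how few opinions suffice for lock-in or rotation on these networks. The other is whether universality holds on irregular or clustered expanders, where the cancellation in Section 4.2 and the computation of $\chi$ would both need new arguments.

## Appendix

### Proof of Lemma 1

By (9), the coefficient of $q_j^{-l}$ in $J\mathcal B_jS\mathcal B_j$ is a sum of $l$ products. Each contains two operators $\mathcal B_j$, $l-1$ operators $\mathcal V$, and contractions $\mathcal E$ and $q_j\mathcal D^+$. The same expansion bounds the coefficients of $a$. Hence $\|\mathcal K_{j,l}\|\le C^l$, with $C$ depending only on $d$.

We claim that, for $m=\eta_u^i\eta_v^k$ with $u,v$ at distance $\ell\ge1$,

$$|\Pi\mathcal K_{j,l}m|\le C^l\beta^\ell .\tag{19}$$

If $\ell\le2l+2$, this follows from the norm bound after enlarging $C$.

Otherwise, the sites descending from $u$ and from $v$ remain in disjoint balls of radius $l+1$. Each of $\mathcal V$, $\mathcal B_j$ and $\mathcal U_j$ acts on the product of the two groups by the Leibniz rule. In a term containing $\mathcal B_j$ that survives $\mathcal E$, both operators $\mathcal B_j$ act on the same group, and $\mathcal D^+$ sees only that group. Therefore

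$$\mathcal K_{j,l}m=(\mathcal K_{j,l}\eta_u^i)\,\eta_v^k+\eta_u^i\,(\mathcal K_{j,l}\eta_v^k)+\cdots .$$

Each remaining term is a product of unmarked functions on the two balls, one of which is $\mathcal V^h\eta_u^i$ or $\mathcal V^h\eta_v^k$ with $h\ge1$. The products of the norms of the two factors sum to at most $C^l$.

In every term, $\Pi$ annihilates one factor. Walks started in different balls meet with probability $O(\beta^{\ell-2l-2})$. Up to this error times the product of the norms, $\Pi$ of a product is the product of the values of $\Pi$. This proves (19).

Under $e^{t\mathcal V}$, the distance between the two sites is a rate-two walk that increases with probability $(d-1)/d>1/2$, until they meet. Its expected total time at each positive level is bounded uniformly in the level and the starting point. After a meeting, the monomial vanishes or has one site, and $\Pi\mathcal K_{j,l}$ annihilates it. Integrating (19) and summing over the monomials of $\Phi$ proves the lemma. $\square$

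### Proof of Lemma 3

By definition,

$$\chi=27\,\Pi\mathcal E(\mathcal B_1\mathcal B_2-\mathcal B_2\mathcal B_1)\,\mathcal B_2\mathcal B_1\eta_o^0 .$$

Write $m(r,u,w)=\eta_r^0s_u^1s_w^2$, which vanishes unless the sites are distinct. Directly from the definition of $\mathcal B_j$,

$$\mathcal B_2\mathcal B_1\eta_o^0=\frac1{d^2}\sum_{u\sim o}\Big(\sum_{w\sim o}+\sum_{w\sim u}\Big)m(o,u,w).$$

The sum over $w\sim o$ is symmetric in labels 1 and 2, so it contributes nothing to $\chi$. The other sum runs over paths $o\sim u\sim w$ and has total weight $(d-1)/d$.

Let $h(r,u,w)$ be the probability that no two of three walks started at $r,u,w$ ever meet. It depends only on the three distances, which we write as subscripts. For a function $\phi$ of triples that vanishes when two sites coincide, define on distinct triples

$$(A_1\phi)(r,u,w)=\sum_{v\sim u}\phi(r,v,w)-n_u\,\phi(r,u,w).$$

Here $n_u$ counts the neighbors of $u$ among $r,w$. Set $A_1\phi=0$ on other triples. Define $A_2$ in the same way, moving $w$.

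The operator $A_j/d$ describes the terms of $\mathcal B_j$ that remove the mark with label $j$. Either that site copies a neighbor, which gives the sum, or another site of the monomial copies it, which gives the negative term. All other terms have two marks with label $j$ and are deleted by $\mathcal E$. Since $27\,\Pi(\eta^0_r\eta^1_u\eta^2_w)=h(r,u,w)$,

$$\chi=\frac{d-1}{d^3}\,(A_2A_1h-A_1A_2h)(o,u,w).$$

Let $\tilde w\ne u$ be a neighbor of $w$, and let $v\neq o,w$ be a neighbor of $u$. Then

$$\begin{aligned}A_1h(o,u,w)&=(d-2)h_{222}-2h_{112},&A_1h(o,u,\tilde w)&=(d-2)h_{233},\\ A_2h(o,u,w)&=(d-1)h_{123}-h_{112},&A_2h(o,v,w)&=h_{112}+(d-1)h_{233}.\end{aligned}$$

At $(o,u,w)$ we have

$$\begin{aligned}A_2A_1h&=(d-1)A_1h(o,u,\tilde w)-A_1h(o,u,w),\\ A_1A_2h&=(d-2)A_2h(o,v,w)-2A_2h(o,u,w).\end{aligned}$$

Subtraction gives

$$\chi=\frac{d-1}{d^3}\big(2(d-1)h_{123}-(d-2)(h_{112}+h_{222})\big).$$

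Conditioning on the first jump gives $3d\,h_{112}=2(d-1)h_{123}+(d-2)h_{222}$. After eliminating $h_{112}$, the inequality $\chi>0$ becomes

$$2(1+2\beta)\,h_{123}>(1-\beta)(2+\beta)\,h_{222}.\tag{20}$$

The meeting probability for two walks gives $h_{222}\le1-\beta^2$ and $h_{ijk}\ge1-\beta^i-\beta^j-\beta^k$. The left side of (20) minus the right side is therefore at least

$$\beta(3-3\beta-7\beta^2-5\beta^3).$$

This is positive for $\beta\le1/3$, that is, for $d\ge4$.

For $d=3$ we have $h_{222}\le3/4$, so it suffices to show $h_{123}>15/64$. Conditioning on the first jump,

$$9h_{123}=h_{123}+h_{112}+2h_{224}+h_{233}+2h_{134}.$$

The lower bounds above give $8h_{123}\ge\frac{14}{16}+\frac8{16}+\frac{10}{16}=2$. Hence $h_{123}\ge1/4>15/64$. $\square$

### Proof of Proposition 1

Adding a small positive multiple of $K^{-1}\mathbf 1-p$ to $F$ changes its flow on $[0,T]$ arbitrarily little. We may therefore assume that $F_i>0$ where $p_i=0$. For every sufficiently small $\alpha<1/(6K)$, we then have $F_i(p)\ge\alpha$ whenever $p_i\le3\alpha$.

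Put $v_i(p)=F_i(p)/\max\{p_i,\alpha\}$. This continuous function has three properties:

- $v_i(p)\ge1/3$ when $p_i\le3\alpha$;
- $p'v(p)=-\sum_{i:\,p_i<\alpha}(1-p_i/\alpha)F_i(p)\le0$;
- $p_i(v_i-p'v)=F_i$ when $\min_jp_j\ge\alpha$.

We use the following theorem [22]. If $\psi$ is continuous and not a polynomial, the functions $\psi(w'p+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^K$. On $\mathcal P_K$, the constant $b$ can be absorbed into $w$.

Take $\psi(s)=(s+\sqrt{s^2+4})/2$. Choose $m\ge1$, vectors $w_h$ and numbers $c_{ih}$ such that

$$\Big|\sum_{h=1}^mc_{ih}\psi(w_h'p)-v_i(p)\Big|\le\alpha\qquad\text{for all }i\text{ and }p\in\mathcal P_K .$$

Let $k=K+m$, let $L$ be large, and put $\mu=1/L$. Write $x=(P,\,y/L^2)$, with $P\in\mathbb R^K$ and $y\in\mathbb R^m$. Define $A$ by

$$(Ax)_i=\sum_hc_{ih}y_h\quad(i\le K),\qquad (Ax)_{K+h}=L(w_h'P-y_h).$$

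Coordinate $i\le K$ belongs to class $i$, and the last $m$ coordinates belong to class 1. The constants below do not depend on $L$ or on the initial point.

Put $Y=|y|$ and $Z=Y/L^2=1-|P|$. From (16),

$$\dot Y\le(1-Z)\big(L(CY-Y^2/m)+CY^2\big)+L(m-kZ).$$

There is a constant $Y_0\ge\max_p\sum_h\psi(w_h'p)$ such that, for large $L$, the factor multiplying $1-Z$ is at most $-kL$ when $Y\ge Y_0$. In that region $\dot Y\le-KL$. Since $Y\le L^2$ always, we have $Y\le Y_0$ for $t\ge L$.

From then on, $x'Ax=\sum_{i\le K}P_i(Ax)_i+O(1/L)$ and $\dot P=O(1)$. Writing $\psi_h=\psi(w_h'P)$,

$$\dot y_h=L\big(y_h(w_h'P-y_h)+1\big)+O(1)=-L(y_h-\psi_h)(y_h+1/\psi_h)+O(1).$$

Here $\dot\psi_h=O(1)$, and $1/\psi_h$ is bounded below by a positive constant. Hence $y_h=\psi_h+O(1/L)$ for $t\ge L+1$.

The class shares are $p=P+O(L^{-2})$. For large $L$ and $t\ge L+1$, we obtain

$$\dot P_i=P_i\big(v_i(p)-p'v(p)+e_i\big)+1/L,\qquad |e_i|\le3\alpha<1/3 .$$

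The first two properties of $v$ give $\dot P_i\ge1/L$ whenever $P_i\le2\alpha$. Thus $\min_iP_i\ge2\alpha$ for $t\ge2L+1$. The third property then gives $|\dot P-F(p)|\le3\alpha+O(1/L)$. Choosing $\alpha$ small and then $L$ large, Gronwall's inequality proves (a) with $\tau=1$.

For (b), choose $p^1\in\mathcal P_K$ within $6K\alpha$ of the prescribed point, with all coordinates at least $3\alpha$. Start from $y_h=\psi(w_h'p^1)$ and $P=(1-Z)p^1$. All the estimates then hold from time zero. $\square$
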